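# Individual Treatment Effects without Assuming Rank Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that rank invariance, on which the estimation of individual treatment effects (ITE) in triangular models rests, can be deduced from data under a weaker restriction on self-selection. We allow outcome disturbances of any dimension. We assume that a complier with a higher treated outcome and a lower untreated outcome is at least as likely to be eager for treatment. This covers both rank invariant models and generalized Roy models. With a three-valued instrument, we give a necessary and sufficient condition on the observed distribution for the ITE to be identified. For monotone selection patterns, we derive sharp bounds on the dispersion of the ITE from a martingale transport problem. We then construct prediction sets for the ITE and a confidence interval for the proportion harmed that are valid in finite samples. When ranks happen to be invariant, both shrink at the rate $n^{-1/4}$ under regularity conditions, and this rate is optimal.

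**Keywords:** Nonseparable triangular models, individual treatment effects, rank invariance, Roy model, martingale transport

## 1. Introduction

Triangular models make it possible to ask what a treatment does to a given person. Vuong and Xu (2017) identify the mapping from an individual's observed outcome to her counterfactual outcome. Feng, Vuong and Xu (2020, hereafter FVX) estimate this mapping at the parametric rate, and thereby recover the individual treatment effect (ITE) of every unit. Ma, Marmer and Yu (2023, 2025) develop inference on the density and distribution function of the ITE.

All these results assume *rank invariance*: each individual has the same rank in the treated and untreated outcome distributions. The assumption can be rejected. See e.g. Dong and Shen (2018), Frandsen and Lefgren (2018) and Kim and Park (2022). Passing such a test does not establish it, however. What is tested is the *rank similarity* of Chernozhukov and Hansen (2005), which requires only that the two ranks have the same distribution within groups. Individuals may then change ranks freely, and the estimated ITE need not be close to anyone's true effect.

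In this paper, we replace rank invariance by a sign restriction on selection. Of two compliers, suppose the first does better with the treatment and worse without it. We assume that the first is at least as likely to take the treatment under a moderate inducement. This is strictly weaker than rank invariance, under which there is no such pair. It also holds in generalized Roy models with arbitrarily dependent potential outcomes.

We obtain three results with an instrument that takes three values. First, the ITE is identified if and only if the two complier groups share a counterfactual mapping and selection is endogenous on every interval of ranks. Both are properties of the observed distribution, and together they *imply* rank invariance. Second, when selection varies monotonically with the outcomes, we obtain sharp bounds on every convex moment of the ITE. Third, we provide finite-sample inference on individual effects and on the proportion harmed. Not assuming rank invariance slows the rate from $n^{-1/2}$ to $n^{-1/4}$, and no valid procedure does better.

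The closest antecedent of the first result is a Gaussian example in Chernozhukov, Fernández-Val, Han and Wüthrich (2024, Appendix C.2). They observe that rank similarity and selection on gains force jointly normal potential outcomes to be perfectly correlated. We use no parametric form or index structure, and we obtain a converse, bounds and inference. Han and Xu (2025) bound quantile effects when selection depends on one potential outcome only. Wu and Mao (2025) use a similar conditional independence to identify the joint distribution of categorical outcomes, with at least as many groups as categories. We need only an inequality and two groups, and our outcomes are continuous.

The joint distribution of potential outcomes has also been identified from choices that are deterministic given outcomes and instruments (Heckman and Honoré, 1990; Lee and Park, 2023), from factor structures (Carneiro, Hansen and Heckman, 2003), and from a specified family of copulas (Liang, 2026). Bounds are given by Heckman, Smith and Clements (1997), Fan and Park (2010) and Kim (2014). The prediction intervals of Lei and Candès (2021) and Zhang and Richardson (2025) leave the dependence unrestricted and generally do not shrink to a point. Bodik, Huang and Yu (2025) shorten such intervals by restricting the correlation between potential outcomes. Our assumption by itself allows every copula, and the data determine how much dependence there must be.

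Section 2 presents the model, its identification and our estimators. Section 3 gives three illustrations. Section 4 establishes the validity and optimality of our inference. Section 5 discusses the 401(k) application of FVX. All proofs are in the Appendix.

## 2. Model, Identification and Estimation

### 2.1. The triangular model

Consider
$$
Y=h(D,X,\epsilon),\qquad D=\mathbb 1\{\nu\le m(X,Z)\},\tag{1}
$$
where $Y\in\mathbb R$ is the outcome, $D\in\{0,1\}$ the treatment and $Z\in\{0,1,2\}$ the instrument. In contrast to FVX, $\epsilon$ may have any dimension and $h$ need only be measurable. The covariates $X$ are discrete. We fix $X=x$ and drop it from the notation.

Let $Y_d=h(d,\epsilon)$, so that the ITE is $\Delta=Y_1-Y_0$, and let $p_z=\mathbb P(D=1\mid Z=z)$. The *compliers* are those with $m(0)<\nu\le m(2)$. We write $\mathbb P_c$ and $\mathbb E_c$ for probabilities and expectations among them. A complier is *eager* ($S=1$) if $\nu\le m(1)$ and *reluctant* ($S=0$) otherwise. In an experiment with a control arm, a free-choice arm and a treatment arm, everyone is a complier and $S$ is the free choice.

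**Assumption 1:** (i) $Z$ is independent of $(\epsilon,\nu)$ and takes each value with positive probability. (ii) $p_0<p_1<p_2$. (iii) $C_d(y)\equiv\mathbb P_c(Y_d\le y)$ is continuous for $d=0,1$.

**Assumption 2** (Monotone self-selection)**:** There is a version $w(y_0,y_1)$ of $\mathbb P_c(S=1\mid Y_0=y_0,Y_1=y_1)$ such that, on a set of outcome pairs of $\mathbb P_c$-probability one,
$$
y_0<y_0'\ \text{ and }\ y_1>y_1'\quad\Longrightarrow\quad w(y_0,y_1)\ge w(y_0',y_1').
$$

Two examples show the scope of Assumption 2.

*Example 2.1 (Rank invariance).* Let $\epsilon$ be scalar and $h$ strictly increasing in $\epsilon$, as in FVX. No two individuals then satisfy $y_0<y_0'$ and $y_1>y_1'$. Assumption 2 holds for any joint distribution of $(\epsilon,\nu)$.

*Example 2.2 (Generalized Roy model).* Let $(Y_0,Y_1)$ have any joint distribution, and let
$$
D=\mathbb 1\{\xi\le g(Y_0,Y_1)+m(Z)\}.
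$$
The unknown benefit $g$ is nonincreasing in $Y_0$ and nondecreasing in $Y_1$, e.g. $g=Y_1-Y_0$. The cost $\xi$ is independent of the outcomes and has an unknown log-concave density $f$. For $v<v'$ and $g<g'$, log-concavity gives $f(v+g')f(v'+g)\ge f(v+g)f(v'+g')$. Integrating over $v\in(m(0),m(1)]$ and $v'\in(m(1),m(2)]$ shows that $w$ is a nondecreasing function of $g$. Hence Assumption 2 holds.

Assumption 2 remains a substantive restriction on both potential outcomes. It can fail when a latent ability lowers the cost of treatment and both outcomes are noisy measures of that ability. Proposition 1 below shows that it cannot be dispensed with.

### 2.2. Identification

Let $F_{dz}(y)=\mathbb P(Y\le y,D=d\mid Z=z)$ and $G_d(y)=\mathbb P_c(Y_d\le y,S=1)$. As in Imbens and Rubin (1997), Assumption 1 gives
$$
C_d=(-1)^d\,\frac{F_{d0}-F_{d2}}{p_2-p_0},\qquad G_d=(-1)^d\,\frac{F_{d0}-F_{d1}}{p_2-p_0}.\tag{2}
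$$
Let $Q_d$ be the quantile function of $C_d$. The rank $U_d=C_d(Y_d)$ is uniform among compliers. The functions
$$
L_d(t)\equiv\mathbb P_c(U_d\le t,S=1)=G_d(Q_d(t)),\qquad \Gamma\equiv L_0-L_1,
$$
are identified. Each $L_d$ is Lipschitz, with derivative $\ell_d(t)=\mathbb P_c(S=1\mid U_d=t)$. We call $\ell_d$ a *selection curve*.

For $0\le a<b\le1$, the mass of compliers who jump over $[a,b]$ is measured by
$$
M(a,b)=\max\{\mathbb P_c(U_0\le a,U_1>b),\ \mathbb P_c(U_1\le a,U_0>b)\}.
$$
This quantity involves both potential outcomes. The next lemma bounds it using the identified contrast
$$
T(s,t,r)=[L_1(t+r)-L_0(t)]-[L_0(s+r)-L_1(s)].
$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Then $\Gamma\ge0$. Moreover, if $T(s,t,r)>0$ for some $r\in(0,b-a]$ and $s,t\in[a,b-r]$, then $M(a,b)<r$.*

To see the idea, note that as many compliers cross a given rank upward as downward. Each upward mover is at least as likely to be eager as each downward mover, and $\Gamma$ records the difference. If $\Gamma=0$, all these movers are equally likely to be eager. This forces the selection curve to be flat over the ranks that they cross.

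We call a structure *admissible* if it satisfies Assumptions 1 and 2 and generates the observed distribution of $(Y,D,Z)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. The following are equivalent.*

*(a) $L_0=L_1$, and this function is not affine on any interval of positive length.*

*(b) In every admissible structure, $U_0=U_1$ for almost all compliers.*

*(c) The joint distribution of $(Y_0,Y_1)$ among compliers is identified.*

*In this case, with $\phi_d=Q_d\circ C_{1-d}$, almost every complier has*
$$
\Delta=D\,[Y-\phi_0(Y)]+(1-D)\,[\phi_1(Y)-Y].\tag{3}
$$
*If also $\mathbb P(\text{complier}\mid Y_0,Y_1)>0$ a.s., then (3) holds for almost every individual in the population.*

Equation (3) is the formula that FVX estimate, now obtained without a scalar disturbance or a monotone outcome equation. The first part of (a) says that $\phi_1$ carries the distribution of $Y_0$ into that of $Y_1$ within each complier group. The second says that the share of eager compliers is nowhere locally constant. Identification of compliers' ITEs implies (c), so (a) is necessary for it as well. The last condition of the theorem plays the role of the support condition in FVX. It holds in Example 2.2 whenever $f>0$.

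The proof also shows that $\Gamma\ge0$ is the only restriction that Assumption 2 adds on the observed distribution. Three instrument values are the minimum. If $Z=1$ is never observed, we can give compliers any copula and make $\nu$ independent of their outcomes, without changing the data or violating Assumption 2.

The argument nevertheless has a consequence for binary instruments, where rank similarity is commonly assumed.

**Corollary 1.** *Let $Y_0$ and $Y_1$ be continuously distributed with population ranks $V_0$ and $V_1$, and let $D(z)$ be the treatment chosen at some instrument value $z$. Suppose (i) $\mathbb P(D(z)=1\mid Y_0,Y_1)$ is nonincreasing in $Y_0$ and nondecreasing in $Y_1$; (ii) $(V_0,D(z))$ and $(V_1,D(z))$ have the same distribution; (iii) $\mathbb P(D(z)=1\mid V_0=\cdot)$ is not a.e. constant on any interval. Then $V_0=V_1$ a.s.*

Thus, in a generalized Roy model with independent costs of any distribution, rank similarity is no weaker than rank invariance once (iii) holds.

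Replacing $S$ by $1-S$ shows that (a) also implies $U_0=U_1$ if the inequality for $w$ in Assumption 2 is reversed. Among regular selection rules, these are the only two cases.

**Proposition 1.** *Let $w$ map an open rectangle into $(0,1)$ and be continuously differentiable with nonzero gradient. Suppose neither $w$ nor $1-w$ is nonincreasing in $y_0$ and nondecreasing in $y_1$. Then there is a complier distribution with continuous marginals and selection rule $w$ for which (a) holds and $|U_1-U_0|=1/2$ a.s.*

We next allow $\Gamma\ne0$. Let $\mathscr I$ be the set of copulas of $(U_0,U_1)$ in admissible structures. We identify a copula with its distribution function, and write $\rho(\pi)=1-6\,\mathbb E_\pi(U_1-U_0)^2$ for its rank correlation. Let $\pi^+$ be the copula obtained by matching the quantiles of $Y_0$ and $Y_1$ separately within each complier group. Finally, let
$$
\mathscr M=\{\text{copulas }\pi:\ \mathbb E_\pi[\ell_1(U_1)\mid U_0]=\ell_0(U_0)\ \text{a.s.}\}.
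$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) Every $\pi\in\mathscr I$ satisfies*
$$
\mathbb E_\pi[\ell_1(U_1)\mathbb 1(U_0\le t)]\le L_0(t),\qquad t\in[0,1].\tag{4}
$$
*If $\ell_1(t)-\kappa t$ is nondecreasing for some $\kappa>0$, then*
$$
1-\rho(\pi)\le\frac{12}{\kappa}\int_0^1\Gamma(t)\,dt.\tag{5}
$$

*(ii) Let $\ell_0$ and $\ell_1$ be nondecreasing. Then $\mathscr M\subseteq\mathscr I$, and for every $\pi\in\mathscr I$ there is $\pi^*\in\mathscr M$ with $\pi^*\le\pi$. If $\mathbb E_c|Y_d|<\infty$ for $d=0,1$, then for every convex $\psi:\mathbb R\to\mathbb R$,*
$$
\inf_{\pi\in\mathscr I}\mathbb E_\pi\psi(\Delta)=\mathbb E_{\pi^+}\psi(\Delta),\qquad
\sup_{\pi\in\mathscr I}\mathbb E_\pi\psi(\Delta)=\sup_{\pi\in\mathscr M}\mathbb E_\pi\psi(\Delta),\tag{6}
$$
*where $\Delta=Q_1(U_1)-Q_0(U_0)$.*

*(iii) If in addition $\ell_1$ has Lipschitz constant $\bar\kappa>0$, then $1-\rho(\pi)\ge(12/\bar\kappa)\int_0^1\Gamma$ for every $\pi\in\mathscr M$.*

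Equation (6) gives sharp bounds on the variance of the ITE and on the gain $\mathbb E_c\max\{\Delta,0\}$ from letting each complier take her better option. The upper bound is a linear program, namely a martingale transport problem in the sense of Beiglböck, Henry-Labordère and Penkner (2013). Part (iii) shows that the constant in (5) cannot be improved. Nonincreasing selection curves are handled by replacing $(U_0,U_1,S)$ with $(U_1,U_0,1-S)$. For other shapes, Lemma 1 and (4) still give bounds, but we do not claim that they are sharp.

### 2.3. Estimation

Let $\{(Y_i,D_i,Z_i):i=1,\dots,n\}$ be an i.i.d. sample, with $n_z$ observations at $Z=z$. Fix $\alpha,\beta\in(0,1)$. We first bound the mass of compliers who change ranks, and then convert this bound into statements about treatment effects.

Define $\hat C_d$ and $\hat G_d$ by using sample frequencies in (2), and let
$$
e_n=\frac{4}{\hat p_2-\hat p_0}\sqrt{\frac{\ln(12/\alpha)}{2\min_z n_z}}.
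$$
If some $n_z=0$ or $\hat p_2\le\hat p_0$, we set $e_n=\infty$ and report uninformative sets. For $t\in(0,1]$, let $\hat Q_d(t)=\inf\{y:\hat C_d(y)\ge t\}$ and $\hat L_d(t)=\hat G_d(\hat Q_d(t))$, with $\hat L_d(0)=0$. Define $\hat T$ from $\hat L_0$ and $\hat L_1$, and let
$$
\hat M(a,b)=\inf\big\{r\in(0,b-a]:\ \hat T(s,t,r)>8e_n\text{ for some }s,t\in[a,b-r]\big\},
$$
with $\inf\emptyset=1$.

*Individual effects.* Let $\hat K$ be the largest integer $K\le n$ such that
$$
\sum_{j=1}^K\hat M\Big(\frac{j-1}K,\frac jK\Big)\le\frac\beta2,
$$
and let $\hat K=1$ if there is none. Define the band
$$
\hat B=\{(y_0,y_1):|\hat C_1(y_1)-\hat C_0(y_0)|\le\hat\omega\},\qquad\hat\omega=2/\hat K+2e_n.
$$
The prediction set for the ITE of an individual with outcome $Y$ is $\{\delta:(Y,Y+\delta)\in\hat B\}$ if $D=0$, and $\{\delta:(Y-\delta,Y)\in\hat B\}$ if $D=1$. It contains her ITE exactly when $(Y_0,Y_1)\in\hat B$.

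*The proportion harmed.* Let $\theta=\mathbb P_c(\Delta<0)$. For an interval $(s,t]\subseteq(0,1]$ of untreated ranks, define
$$
\begin{aligned}
\hat H^-(s,t)&=\sup\{t-s-\hat M(t,b):\ b\in(t,1],\ \hat C_0(y)\le s-e_n\text{ and }\hat C_1(y)\ge b+e_n\text{ for some }y\},\\
\hat H^+(s,t)&=\sup\{t-s-\hat M(a,s):\ a\in[0,s),\ \hat C_0(y)\ge t+e_n\text{ and }\hat C_1(y)\le a-e_n\text{ for some }y\},
\end{aligned}
$$
with $\sup\emptyset=0$. These are lower bounds on the mass of compliers in the interval who lose and who gain, respectively. Our confidence interval for $\theta$ has endpoints
$$
\hat\theta_L=\sup\sum_j\hat H^-(s_j,t_j),\qquad\hat\theta_U=1-\sup\sum_j\hat H^+(s_j,t_j).
$$
The suprema are over finite, possibly empty, families of disjoint intervals. Shifting the treated outcomes gives an interval for $\mathbb P_c(\Delta<\delta)$ at any $\delta$. Neither procedure uses a bandwidth or a smoothness constant.

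## 3. Illustrations

Consider first the Monte Carlo design of FVX, in which $h(d,\epsilon)=(\epsilon+1)^{2+d}$ and $(\epsilon,\nu)$ has a Gaussian copula. Add a third instrument value. For any correlation in $(-1,1)$ other than zero, the selection curve is strictly monotone. By Theorem 1, an analyst who assumes only monotone self-selection can deduce every complier's ITE. At zero correlation, the selection curve is constant and every copula is admissible. Endogeneity is therefore the source of the information on individual effects.

Next, let the selection curves be linear, $\ell_d(t)=\frac12+b_d(t-\frac12)$ with $0<b_0\le b_1\le1$. Then $\int_0^1\Gamma=(b_1-b_0)/12$, and Theorem 2 with $\kappa=\bar\kappa=b_1$ gives
$$
\min_{\pi\in\mathscr I}\rho(\pi)=b_0/b_1.
$$
The sharp lower bound on the rank correlation between the potential outcomes is a ratio of two identified slopes.

Finally, let $b_0=b_1=1$, and let $Y_0$ and $Y_1$ be uniform on $[-1,1]$ and $[-2,2]$ among compliers. The bounds of Fan and Park (2010) give $\theta\in[1/4,3/4]$. Applying them within each complier group narrows this only to $[25/96,71/96]$. Under Assumption 2, the same data imply $Y_1=2Y_0$ and $\theta=1/2$.

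## 4. Finite-Sample and Asymptotic Properties

The validity of our procedures requires only Assumptions 1 and 2. For convergence rates, we use the following conditions, whose constants need not be known.

**Assumption 3:** (i) For some $d\in\{0,1\}$ and $\kappa>0$, either $\ell_d(t)-\kappa t$ is nondecreasing or $\ell_d(t)+\kappa t$ is nonincreasing. (ii) There are $c\in(0,1]$ and a finite set $\mathscr T\subset[0,1]$ containing $0$ and $1$ such that $|C_1(y)-C_0(y)|\ge c\,\mathrm{dist}(C_0(y),\mathscr T)$ for all $y$.

Part (i) quantifies endogeneity. Part (ii), which concerns only $\theta$, requires the two complier distributions to separate linearly wherever they meet. Let
$$
\sigma_n^2=(\|\Gamma\|_\infty+8e_n)/\kappa.
$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For every $n$, there is an event of probability at least $1-\alpha$ on which the following hold.*

*(i) $\mathbb P_c\{(Y_0,Y_1)\in\hat B\}\ge1-\beta$, where $\hat B$ is held fixed, and $\hat\theta_L\le\theta\le\hat\theta_U$.*

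*(ii) Under Assumption 3-(i), $\hat\omega\le12\sigma_n/\sqrt\beta+2e_n$.*

*(iii) Under Assumption 3, $\hat\theta_U-\hat\theta_L\le26\,|\mathscr T|\,\sigma_n/c$.*

*Moreover, $\hat\omega\to0$ in probability whenever condition (a) of Theorem 1 holds.*

Thus the band collapses whenever the ITE is identified. Under Assumption 3, the widths have an identification component of order $(\|\Gamma\|_\infty/\kappa)^{1/2}$ and a sampling component of order $\{n(p_2-p_0)^2\kappa^2\}^{-1/4}$. If the complier densities are bounded away from zero on interval supports, as in FVX, the same rates apply to the ITE in outcome units once $\hat B$ is restricted to those supports.

Two extensions follow directly. First, if $\mathbb P(\text{complier}\mid Y_0,Y_1)\ge\underline p>0$, the prediction sets fail for at most a fraction $\beta(p_2-p_0)/\underline p$ of the whole population. Second, suppose $w$ is only within $L^1(\mathbb P_c)$-distance $\varsigma$ of a selection rule satisfying Assumption 2. The contrasts $T$ of the two rules differ by at most $4\varsigma$. Part (i) therefore remains true with the threshold $8e_n+4\varsigma$ in $\hat M$.

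The next theorem shows that $n^{-1/4}$ is the optimal rate. The lower bound holds at each regular rank invariant structure, and not only in the worst case.

**Theorem 4.** *Let the structure $P$ satisfy Assumption 1 and $U_0=U_1$ for almost all compliers. Let its selection curve $\ell$ be strictly increasing and twice continuously differentiable on $(0,1)$. Fix $\tau>0$. There is $c_1>0$ such that the following hold for all large $n$.*

*(i) Suppose a jointly measurable random set $\tilde B\subseteq\mathbb R^2$ has complier probability at least $1-\beta$, with confidence $1-\alpha$, under every structure satisfying Assumptions 1 and 2. Then under $P$, with probability at least $1-\alpha-\tau$,*
$$
(C_0\otimes C_1)(\tilde B)\ge c_1n^{-1/4}.
$$

*(ii) Suppose that under $P$ we have $Q_0(u^*)=Q_1(u^*)$ at some $u^*\in(0,1)$, near which $Q_0$ and $Q_1$ are continuously differentiable with positive and unequal derivatives. Suppose an interval covers $\theta$ with confidence $1-\alpha$ under every structure satisfying Assumptions 1 and 2. Then under $P$, with probability at least $1-2\alpha-\tau$, its length is at least $c_1n^{-1/4}$.*

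Here $(C_0\otimes C_1)(\tilde B)$ is the area of the band in rank coordinates. On the event of Theorem 3, the area of $\hat B$ is at most $2(\hat\omega+2e_n)$. Hence the two theorems match.

## 5. Implications for 401(k) Programs

Using eligibility as a binary instrument, FVX estimate that 8.77% of households lose from 401(k) participation. Our results clarify what this figure rests on. Suppose participation follows a generalized Roy model with independent costs and is endogenous at every rank. By Corollary 1, the rank similarity assumed in quantile analyses of this program then already implies the rank invariance that FVX need.

Eligibility alone cannot confirm either assumption. That requires a second shifter of participation that is excluded from savings, such as a randomized enrollment aid offered to eligible workers. With such a design, Theorem 3 bounds the proportion of compliers harmed without any rank assumption. Our constants are conservative, and Theorem 4 shows that large samples are needed in any case.

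## Appendix A. Proofs

Probabilities involving ranks are taken among compliers, and $\mathbb E[W;A]$ means $\mathbb E[W\mathbb 1_A]$. Since $C_d$ is continuous, $Q_d$ is strictly increasing and $Y_d=Q_d(U_d)$ a.s. Hence Assumption 2 is equivalent to the same statement for $(U_0,U_1)$. Let $W=w(Y_0,Y_1)$ and
$$
A^+(u,v)=\{U_0\le u,\ U_1>v\},\qquad A^-(u,v)=\{U_0>u,\ U_1\le v\}.
$$
After discarding one null set, we have for all $u,v$:
$$
\text{every value of }W\text{ on }A^+(u,v)\text{ is at least every value of }W\text{ on }A^-(u,v).\tag{7}
$$

The observed distribution depends on compliers only through the laws of $(Y_0,S)$ and $(Y_1,S)$. Thus any law of $(U_0,U_1,S)$ with uniform ranks and the given $L_0,L_1$ defines an observationally equivalent structure. To construct it, take $\epsilon=(Y_0,Y_1)$, set $Y_d=Q_d(U_d)$ for compliers, choose their $\nu$ according to $S$, and leave all others unchanged.

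### A.1. Proof of Lemma 1

Cancelling the event $\{U_0\le u,U_1\le v\}$ gives
$$
L_0(u)-L_1(v)=\mathbb E[W;A^+]-\mathbb E[W;A^-],\qquad u-v=\mathbb P(A^+)-\mathbb P(A^-),\tag{8}
$$
where $A^\pm=A^\pm(u,v)$. At $u=v$ the two events have equal probability, so (7) gives $\Gamma\ge0$.

Let $s,t\in[a,b-r]$ and suppose $\mathbb P(A^+(a,b))\ge r$. Since ranks have no atoms, there is an event $A\subseteq A^+(a,b)$ of probability $r$.

At $(u,v)=(s+r,s)$, we have $A\subseteq A^+$ and $\mathbb P(A^+\setminus A)=\mathbb P(A^-)$. By (7) and (8),
$$
L_0(s+r)-L_1(s)\ge\mathbb E[W;A].
$$
At $(u,v)=(t,t+r)$, we have $A\subseteq A^+$ and $\mathbb P(A^-)=\mathbb P(A^+)+r$. Choose $A'\subseteq A^-$ of probability $r$. Comparing $A^-\setminus A'$ with $A^+$, and then $A'$ with $A$, gives
$$
L_1(t+r)-L_0(t)\le\mathbb E[W;A']\le\mathbb E[W;A].
$$
Hence $T(s,t,r)\le0$ for all $s,t\in[a,b-r]$.

Replacing $(U_0,U_1,S)$ by $(U_1,U_0,1-S)$ preserves Assumption 2. It turns $L_d(t)$ into $t-L_{1-d}(t)$, and hence $T(s,t,r)$ into $T(t,s,r)$. The same conclusion therefore follows from $\mathbb P(U_1\le a,U_0>b)\ge r$. ∎

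### A.2. Proofs of Theorem 1 and Corollary 1

*(a) implies (b).* Let $L=L_0=L_1$, fix $a<b$, and divide $[a,b]$ into $2^k$ intervals of length $r_k=(b-a)2^{-k}$. If $L$ had equal increments on these intervals for infinitely many $k$, it would be affine on $[a,b]$ by continuity. Thus, for all large $k$,
$$
T(s,t,r_k)>0\quad\text{for some }s,t\in[a,b-r_k].\tag{9}
$$
By Lemma 1, $M(a,b)=0$ in every admissible structure. Taking all rational $a<b$ gives $U_0=U_1$ a.s.

This argument uses only the law of $(U_0,U_1,S)$. Applied to $(V_0,V_1,D(z))$, it proves Corollary 1.

*(b) implies (c) and (3).* Under (b), $Y_d=Q_d(U_{1-d})=\phi_d(Y_{1-d})$ for almost all compliers, which gives both claims. The event that one of these equalities fails is determined by $(Y_0,Y_1)$ and is null among compliers. It is therefore null in the population if $\mathbb P(\text{complier}\mid Y_0,Y_1)>0$ a.s.

*(c) implies (a).* We first note that Assumption 2 holds whenever
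$$
U_1\ge U_0\ \text{ if }S=1,\qquad U_1\le U_0\ \text{ if }S=0.\tag{10}
$$
Indeed, we can then take $w=1$ strictly above the diagonal and $w=0$ strictly below it. If $u_0<u_0'$ and $u_1>u_1'$, either the first point lies strictly above the diagonal or the second lies strictly below it.

Now match the quantiles of $U_0$ and $U_1$ within each complier group. Since $L_0\ge L_1$, the rank $U_1$ stochastically dominates $U_0$ given $S=1$, and the reverse holds given $S=0$. Hence (10) holds and $\pi^+\in\mathscr I$. This construction uses only Assumption 1 and $\Gamma\ge0$.

Suppose $\Gamma(t)>0$ for some $t$. Under $\pi^+$, the event $A^+(t,t)$ contains only eager compliers and has probability $\Gamma(t)$. Rematch $U_0$ and $U_1$ independently within this event. This preserves (10) and the laws of $(U_d,S)$. It replaces a measure on an increasing curve by a product of atomless measures, so $\mathscr I$ has at least two elements.

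Suppose instead that $L_0=L_1$, with derivative $\ell$ constant on an interval $[a,b]$. Draw $S=1$ with probability $\ell(U_0)$, and set $U_1=U_0$ when $U_0\notin[a,b]$. When $U_0\in[a,b]$, one structure sets $U_1=U_0$ and another sets $U_1=a+b-U_0$. Both reproduce $L_0$ and $L_1$. Both satisfy Assumption 2, because two points with reversed ranks must lie in $[a,b]^2$, where $w$ is constant. Again $\mathscr I$ has at least two elements. ∎

### A.3. Proof of Proposition 1

Let $w_0,w_1$ be the partial derivatives of $w$. If $w_0w_1\le0$ everywhere, then $w_1-w_0$ never vanishes and so has constant sign. Then $w$ or $1-w$ has the excluded monotonicity. Hence $w_0$ and $w_1$ have the same strict sign near some point.

The level curve through that point is locally strictly decreasing. It contains points $y,y'$ with $y_0<y_0'$ and $y_1>y_1'$. Take a small $\eta\ne0$ with the sign of the derivatives. For $t\in[0,1]$, let $y(t)$ and $y'(t)$ be the nearby points, reached from $y$ and $y'$ in the direction $(1,1)$, at which $w$ equals $w(y)+\eta t$. For small $\eta$, the two segments have disjoint projections on each axis.

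Draw $t$ uniformly, and let $(Y_0,Y_1)$ equal $y(t)$ or $y'(t)$ with equal probability. The corresponding ranks are $(\frac t2,\frac{1+t}2)$ and $(\frac{1+t}2,\frac t2)$, so $|U_1-U_0|=1/2$. Both selection curves equal $u\mapsto w(y)+\eta(2u-\lfloor2u\rfloor)$, so (a) holds. ∎

### A.4. Proof of Theorem 2

For a copula $\pi$, let
$$
\Psi_\pi(t)=L_0(t)-\mathbb E_\pi[\ell_1(U_1);U_0\le t].
$$
This function is Lipschitz and vanishes at $0$ and $1$. It vanishes identically if and only if $\pi\in\mathscr M$.

*Step 1: Inequality (4).* Fix an admissible structure and $t$. Let $k(v)$ be the supremum of $W$ on $A^-(t,v)$, with $\sup\emptyset=0$. Then $W\le k(U_1)$ when $U_0>t$. By (7), $W\ge k(U_1-)$ when $U_0\le t$. Since $k$ is nondecreasing and $U_1$ has no atoms, $k(U_1-)=k(U_1)$ a.s. With $J=\mathbb 1(U_0\le t)$, it follows that
$$
[W-k(U_1)]\,[J-\mathbb E(J\mid U_1)]\ge0\quad\text{a.s.}
$$
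The expectation of the left side is $\mathbb E[WJ]-\mathbb E[\ell_1(U_1)J]=\Psi_\pi(t)$.

*Step 2: Inequality (5) and part (iii).* Since $\int_0^1L_1=\mathbb E[\ell_1(U_1)(1-U_1)]$, we have
$$
\int_0^1(\Gamma-\Psi_\pi)=\mathbb E_\pi[\ell_1(U_1)(U_1-U_0)]=\mathbb E_\pi\big[L_1(U_0)-L_1(U_1)-\ell_1(U_1)(U_0-U_1)\big].
$$
The last equality holds because both ranks are uniform. The last integrand is at least $\frac\kappa2(U_1-U_0)^2$ under the slope condition in (i). It is at most $\frac{\bar\kappa}2(U_1-U_0)^2$ under the condition in (iii). The claims follow from $\Psi_\pi\ge0$ on $\mathscr I$ and $\Psi_\pi=0$ on $\mathscr M$.

*Step 3: Reduction to martingale couplings.* Let $\ell_0$ and $\ell_1$ be nondecreasing. Given $\pi\in\mathscr M$, draw $S=1$ with probability $\ell_1(U_1)$. This satisfies Assumption 2 and reproduces $L_0$ and $L_1$. Hence $\mathscr M\subseteq\mathscr I$.

Inequality (4) corresponds to the barycentre dispersion condition of Wiesel (2019), and the next argument uses his idea of exchanging mass. Given $\pi\in\mathscr I$, let
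$$
\mathscr K=\{\text{copulas }\pi':\ \pi'\le\pi,\ \Psi_{\pi'}\ge0\}.
$$
This set contains $\pi$. It is weakly compact, because the integrand defining $\Psi_{\pi'}(t)$ is bounded and is continuous off countably many horizontal and vertical lines, which are null for every copula. Let $\pi^*$ minimize $\mathbb E[U_0U_1]$ over $\mathscr K$, and write $\Psi=\Psi_{\pi^*}$.

Suppose $\Psi\ne0$. In a component of $\{\Psi>0\}$, choose $t_1<t_2<t_3$ with $\Psi(t_2)>\max\{\Psi(t_1),\Psi(t_3)\}$. Let $I=(t_1,t_2]$ and $I'=(t_2,t_3]$. Under $\pi^*$,
$$
\mathbb E[\ell_1(U_1)\mid U_0\in I]<\mathbb E[\ell_0(U_0)\mid U_0\in I]\le\mathbb E[\ell_0(U_0)\mid U_0\in I']<\mathbb E[\ell_1(U_1)\mid U_0\in I'].
$$
Since $\ell_1$ is nondecreasing, a draw of $U_1$ given $U_0\in I$ is below an independent draw given $U_0\in I'$ with positive probability. Thus, for some $v$, both $I\times[0,v]$ and $I'\times(v,1]$ have positive mass.

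Draw $(\xi_0,\xi_1)$ and $(\xi_0',\xi_1')$ independently from $\pi^*$ conditioned on these two rectangles. For small $\eta>0$, subtract from $\pi^*$ the law of each pair times $\eta$. Then add the laws of $(\xi_0,\xi_1')$ and $(\xi_0',\xi_1)$, each times $\eta$. The result is a copula, and the exchange has three effects:

- The distribution function at $(u,u')$ falls by $\eta\,\mathbb P(\xi_0\le u<\xi_0',\ \xi_1\le u'<\xi_1')$.
- The function $\Psi$ changes by at most $\eta$, and only on $[t_1,t_3]$, where it is bounded away from zero.
- $\mathbb E[U_0U_1]$ falls by $\eta\,\mathbb E[(\xi_0'-\xi_0)(\xi_1'-\xi_1)]>0$.

For small $\eta$, the new copula lies in $\mathscr K$ and contradicts minimality. Hence $\pi^*\in\mathscr M$.

*Step 4: Equation (6).* For integrable variables with equal means, an ordering of $\mathbb E(\,\cdot-\delta)_+$ for all $\delta$ implies the same ordering of $\mathbb E\psi(\cdot)$ for all convex $\psi$ (Shaked and Shanthikumar, 2007, Theorem 3.A.1). The mean of $\Delta$ does not depend on the copula, and
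$$
\mathbb E_\pi(\Delta-\delta)_+=\int\big[C_0(y)-\pi\big(C_0(y),C_1(y+\delta)\big)\big]\,dy.
$$
Hence a smaller copula gives a larger $\mathbb E\psi(\Delta)$, and the upper bound follows from Step 3. Within each complier group, quantile matching maximizes the joint distribution function given the marginals. Thus $\pi\le\pi^+$ for all $\pi\in\mathscr I$. Since $\pi^+\in\mathscr I$ by Section A.2, the lower bound follows. ∎

### A.5. Proof of Theorem 3

*Step 1: The event.* By Massart (1990), an empirical distribution function based on $N$ i.i.d. observations satisfies $\mathbb P(\|\hat F-F\|_\infty>\eta)\le2\exp(-2N\eta^2)$. Condition on the instruments. For each $(d,z)$, apply this in the subsample $Z=z$ to the variable equal to $\arctan Y$ if $D=d$ and to $2$ otherwise. With probability at least $1-\alpha$,
$$
\max_{d,z}\|\hat F_{dz}-F_{dz}\|_\infty\le\eta_n\equiv\sqrt{\ln(12/\alpha)/(2\min_zn_z)}.
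$$
We work on this event and write $e=e_n$ and $\sigma=\sigma_n$. The claims are trivial if $e=\infty$.

Each numerator and denominator in (2) is estimated within $2\eta_n$, and $C_d,G_d\in[0,1]$. Hence
$$
\|\hat C_d-C_d\|_\infty\le e,\qquad\|\hat G_d-G_d\|_\infty\le e.
$$
We have $\hat C_d\ge t$ at $\hat Q_d(t)$ and $\hat C_d<t$ to its left. Continuity of $C_d$ then gives $|C_d(\hat Q_d(t))-t|\le e$. Since $G_d=L_d\circ C_d$ and $L_d$ is 1-Lipschitz, $\|\hat L_d-L_d\|_\infty\le2e$. Therefore $|\hat T-T|\le8e$ everywhere, and Lemma 1 gives
$$
M(a,b)\le\hat M(a,b)\quad\text{for all }a<b.\tag{11}
$$

*Step 2: Part (i).* A complier with $|U_1-U_0|>2/\hat K$ jumps over one of the $\hat K$ grid intervals. By (11), such compliers have mass at most $\beta$; if $\hat K=1$, there are none. All other compliers have $(Y_0,Y_1)\in\hat B$.

Let $(b,y)$ be feasible in the definition of $\hat H^-(s,t)$. Then $C_0(y)\le s$ and $C_1(y)\ge b$. A complier with $U_0\in(s,t]$ and $U_1<b$ has $Y_1<y<Y_0$. By (11),
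$$
\mathbb P_c(\Delta<0,\ s<U_0\le t)\ge\hat H^-(s,t).
$$
Similarly, let $(a,y)$ be feasible for $\hat H^+(s,t)$. A complier with $U_0\in(s,t)$ and $U_1>a$ has $Y_0<y<Y_1$. Hence $\mathbb P_c(\Delta>0,\ s<U_0\le t)\ge\hat H^+(s,t)$. Summing over disjoint intervals gives $\hat\theta_L\le\theta\le\hat\theta_U$.

*Step 3: Part (ii).* We claim that
$$
\hat M(a,b)\le\frac{4\sigma^2}{b-a}\quad\text{whenever }b-a\ge3\sigma.\tag{12}
$$
Take any $r$ in the nonempty interval $(4\sigma^2/(b-a),\,(b-a)/2]$. For $d$ as in Assumption 3-(i), one ordering of $\{s,t\}=\{a,b-r\}$ gives
$$
[L_d(t+r)-L_d(t)]-[L_d(s+r)-L_d(s)]\ge\kappa r(b-a-r)>2\kappa\sigma^2.
$$
The left side exceeds $T(s,t,r)$ by a sum of two values of $\Gamma$. Hence $T>2\kappa\sigma^2-2\|\Gamma\|_\infty=16e$, and so $\hat T>8e$. This proves (12).

Since $\ell_d\in[0,1]$, we have $\kappa\le1$ and $\sigma^2\ge8e\ge n^{-1/2}$. Thus $K=\lfloor\sqrt\beta/(3\sigma)\rfloor\le n$. If $K\ge1$, then (12) bounds the sum defining $\hat K$ by $4\sigma^2K^2\le\beta/2$. In all cases $\hat K\ge\max\{1,K\}\ge\sqrt\beta/(6\sigma)$, which gives (ii).

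*Step 4: Part (iii).* We may assume $\sigma\le1$, so that $e\le\sigma/8$. Let $\lambda\ge\lambda_0\equiv6\sigma/c$. Consider an interval $(s,t]$ of length at most $c\lambda/4$, at distance at least $\lambda$ from $\mathscr T$. Note that $c\lambda/4\ge12e$.

Choose $y_s<y_t$ with $C_0(y_s)=s-2e$ and $C_0(y_t)=t+2e$. On $[y_s,y_t]$, Assumption 3-(ii) gives $|C_1-C_0|\ge c\lambda-2e>0$, so $C_1-C_0$ has constant sign there. If the sign is positive,
$$
\hat C_0(y_s)\le s-e,\qquad\hat C_1(y_s)\ge s+c\lambda-5e\ge t+c\lambda/2+e.
$$
Thus $b=t+c\lambda/2$ is feasible, and (12) gives
$$
\hat H^-(s,t)\ge t-s-8\sigma^2/(c\lambda).
$$
If the sign is negative, using $y_t$ and $a=s-c\lambda/2$ gives the same bound for $\hat H^+(s,t)$.

Split each gap between consecutive points of $\mathscr T$ at its midpoint. In each half, omit the ranks within $\lambda_0$ of $\mathscr T$. Cut the remainder at distances $\lambda_k=\lambda_0(1+c/4)^k$ from $\mathscr T$. Each half then contributes to $\hat\theta_U-\hat\theta_L$ at most
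$$
\lambda_0+\sum_{k\ge0}\frac{8\sigma^2}{c\lambda_k}=\frac{6\sigma}c+\frac{4\sigma}3\cdot\frac{4+c}c\le\frac{13\sigma}c.
$$
There are fewer than $2|\mathscr T|$ halves, which gives (iii).

*Step 5: Consistency.* Suppose (a) holds and fix $K$. By (9), each of the $K$ grid intervals admits $(s,t,r)$ with $r\le\beta/(2K)$ and $T(s,t,r)>0$. Step 1, applied at arbitrary confidence levels, shows that $\hat T\to T$ in probability. Also $e_n\to0$ in probability. Hence $\mathbb P(\hat K\ge K)\to1$, and so $\hat\omega\to0$ in probability. ∎

### A.6. Proof of Theorem 4

*Step 1: Nearby structures.* For a copula $\pi$, define $P^\pi$ by giving compliers the ranks $(U_0,U_1)\sim\pi$ and drawing $S=1$ with probability $\ell(U_1)$. Keep $Q_0$, $Q_1$, the law of $Z$ and the noncompliers as under $P$. Then $P^\pi$ satisfies Assumptions 1 and 2.

The laws of $(Y_1,S)$ and of $Y_0$ are unchanged, while $\ell_0$ becomes $\ell^\pi(u)=\mathbb E_\pi[\ell(U_1)\mid U_0=u]$. This affects only observations with $Z=1$ and $D=0$, through the outcomes of reluctant compliers. The chi-square divergence of one observation under $P^\pi$ from one under $P$ is therefore at most
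$$
\int_0^1\frac{(\ell^\pi-\ell)^2}{1-\ell}.
$$
Below we construct copulas indexed by a small $\delta>0$ for which $\ell^\pi-\ell$ is uniformly $O(\delta^2)$ and vanishes outside a fixed compact subinterval of $(0,1)$. On that subinterval, $1-\ell$ is bounded away from zero. Hence the divergence is at most $c_2\delta^4$ for some constant $c_2$.

Take $\delta=c_0n^{-1/4}$. The total variation distance between the two sample distributions is then at most $\frac12\{\exp(c_2c_0^4)-1\}^{1/2}$. This is at most $\tau$ for small $c_0$.

*Step 2: Part (i).* Choose a Lipschitz function $\chi$ with compact support in $(0,1)$, values in $[0,1]$ and $\int\chi^2>\beta$. Let $\pi$ have the symmetric density
$$
q(u,v)=\frac{\chi(u)\chi(v)}{2\delta}\,\mathbb 1(|u-v|\le\delta)
$$
off the diagonal, and mass $\{1-\int q(u,v)\,dv\}\,du$ on the diagonal. This is a copula. Moreover,
$$
\ell^\pi(u)-\ell(u)=\frac{\chi(u)}{2\delta}\int_{u-\delta}^{u+\delta}\chi(v)[\ell(v)-\ell(u)]\,dv=O(\delta^2),
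$$
because the integrand equals $\chi(u)\ell'(u)(v-u)+O(\delta^2)$.

A set of $\pi$-probability at least $1-\beta$ carries $q$-mass at least $\iint q-\beta$. Its area is therefore at least $2\delta(\iint q-\beta)$, where $\iint q\to\int\chi^2>\beta$ as $\delta\to0$. In rank coordinates, $\tilde B$ is such a set with probability at least $1-\alpha$ under $P^\pi$. By Step 1, this has probability at least $1-\alpha-\tau$ under $P$.

*Step 3: A copula for part (ii).* Choose an open interval $I\ni u^*$ with closure in $(0,1)$, and constants $0<\underline a<\bar a$, such that on $I$,
$$
\underline a\le Q_d'\le\bar a\quad(d=0,1),\qquad|Q_1'-Q_0'|\ge\underline a.
$$
Let $\chi$ be Lipschitz with compact support in $I$, with values in $[0,1]$, and equal to one near $u^*$. Set
$$
\zeta=\underline a/(2\bar a),\qquad k_0=\lceil2\bar a/\underline a\rceil+2,\qquad R=4k_0.
$$
Define a grid by $t_k=u^*+k\delta$ for $k\le0$ and $t_k=u^*+kR\delta$ for $k\ge0$. Let
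$$
j_k=\frac{\delta\,\chi(t_k)}{4(t_{k+1}-t_k)}\le\frac14.
$$

Start from the diagonal copula. For each $k$ with $j_k>0$ and each $x\in(0,\zeta\delta)$, put $u=t_k-x$ and $v=t_{k+1}-x$. For small $\delta$, these points lie in $I$. Remove mass $j_k\,dx$ from each of $(u,u)$ and $(v,v)$, and add it to each of $(u,v)$ and $(v,u)$. At most half of the mass at any diagonal point is removed, so the result is a copula $\pi$.

By the mean value theorem, for some $\xi,\xi'$ within $O(\delta)$ of $t_k$,
$$
(\ell^\pi-\ell)(t_k-x)=\frac\delta4\big[\chi(t_k)\ell'(\xi)-\chi(t_{k-1})\ell'(\xi')\big]=O(\delta^2).
$$
Elsewhere $\ell^\pi=\ell$. Thus Step 1 applies.

*Step 4: The change in $\theta$.* Let $\iota(u,v)=\mathbb 1\{Q_1(v)<Q_0(u)\}$. With $u$ and $v$ as in Step 3,
$$
\theta(P^\pi)-\theta(P)=\sum_kj_k\int_0^{\zeta\delta}\Lambda_k(x)\,dx,\qquad\Lambda_k=\iota(u,v)+\iota(v,u)-\iota(u,u)-\iota(v,v).
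$$

For $k\le-1$, both $u$ and $v$ lie to the left of $u^*$. Then $\iota(u,u)=\iota(v,v)$ takes one value that depends on neither $k$ nor $x$. Hence these $\Lambda_k$ are all nonnegative or all nonpositive. For $k=-1$, we have $u<u^*-\delta$ and $v>u^*-\zeta\delta$. The choice of $\zeta$ gives $Q_1(v)>Q_0(u)$ and $Q_0(v)>Q_1(u)$, so $|\Lambda_{-1}|=1$. Since $j_{-1}=1/4$ for small $\delta$, the terms with $k\le-1$ sum to at least $\zeta\delta/4$ in absolute value.

For $k\ge k_0$, we have
$$
|Q_1(u)-Q_0(u)|\ge\underline a(k-1)R\delta>2\bar aR\delta,\qquad|Q_d(v)-Q_d(u)|\le\bar aR\delta.
$$
All four indicators then agree, so $\Lambda_k=0$. The terms with $0\le k<k_0$ sum to at most $2k_0\zeta\delta/(4R)=\zeta\delta/8$ in absolute value. Therefore
$$
|\theta(P^\pi)-\theta(P)|\ge\zeta\delta/8.
$$
Under $P$, a valid interval contains $\theta(P)$ with probability at least $1-\alpha$. By Step 1, it contains $\theta(P^\pi)$ with probability at least $1-\alpha-\tau$. With probability at least $1-2\alpha-\tau$ it contains both, and its length is then at least $\zeta c_0n^{-1/4}/8$. ∎
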